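\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hyp}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}

\title{The cost of leave-one-out selection\\ in transfer learning for causal forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The offset method transfers an estimator of the Conditional Average Treatment Effect (CATE) from a large source sample to a small target sample. Its user must choose a learner, a leaf size, and whether to transfer at all. We determine, up to logarithmic factors, the worst-case cost of making these choices by leave-one-out (out-of-bag) validation on the $n$ target observations. Regret is measured against $1+\varepsilon$ times the loss of the best of $M$ candidates trained on the whole sample. Apart from a doubly robust nuisance term, it exceeds $t/n$ with probability of order at most $M/\sqrt t$, and its expectation is of order at most $Mn^{-3/4}$. Offset forests of CART stumps attain both bounds.

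The upper bounds cover forests with any splitting rule and, under mild conditions, ratios of forests and kernel ridge regression. They replace uniform stability by a property that these learners share, low interaction order. The main tool is a new dimension-free truncated Bernstein inequality on the discrete cube.
\end{abstract}

{\bf keywords:} causal forest, transfer learning, cross-validation, out-of-bag error, oracle inequality

\section{Introduction}

Jocteur, Maume-Deschamps and Ribereau \cite{JMR} adapt the \textit{offset method} to CATE estimation and prove a consistency result. Their paper raises three connected difficulties. First, the generalization bound of \cite{WS} for the offset method uses the uniform stability of Kernel Ridge Regression (KRR), which is not available for forests. Second, their experiments show that transfer can do worse than ignoring the source, and that the choice between KRR and forests can change the error by a large factor. Third, they ask for a cross-validation criterion, the CATE being unobserved.

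Since target observations are scarce, the natural procedure is to validate on all of them, leaving out one at a time. For a forest this is out-of-bag validation, and it needs no refitting. The guarantees we know of for arbitrary trees have a remainder of order $n^{-1/2}$ at best, where $n$ is the target sample size. This is too large for transfer learning, whose purpose is to exploit a simple offset and reach a squared error close to $1/n$.

This paper has three main results.
\begin{itemize}
\item A self-normalized inequality for leave-one-out sums of low interaction order (Theorem \ref{th:self}). It has the scale of Bernstein's inequality for an independent test set, with a Cauchy tail.
\item A generalization bound and oracle inequalities for the target CATE (Theorem \ref{th:oracle}). For a fixed number of candidates, the regret is of order $1/n$ in probability and $n^{-3/4}$ in expectation, up to logarithms. This also bounds the amount of negative transfer.
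\item Matching lower bounds, jointly in the sample size, the number of candidates and the confidence level, for offset forests grown with the usual CART rule (Theorem \ref{th:lower}).
\end{itemize}

Section \ref{sec:back} fixes the setting and reviews earlier work. Section \ref{sec:order} introduces interaction order, and Section \ref{sec:causal} applies it to CATE estimation. The lower bounds are in Section \ref{sec:example}, and Section \ref{sec:disc} discusses limitations. The technical proofs are in the Appendix.

\section{Some background}\label{sec:back}

\subsection{The causal framework}

The target sample consists of $n\ge3$ independent observations $Z_i=(X_i,W_i,Y_i)$ with law $P$. Here $W\in\{0,1\}$, $Y=Y(W)$ is bounded, and the covariate space is arbitrary. We assume unconfoundedness, and that $e(x)=P(W=1\mid X=x)$ is bounded away from $0$ and $1$. With $\mu_w(x)=\E[Y\mid X=x,W=w]$, the target CATE is $\tau=\mu_1-\mu_0$. The loss of an estimator $f$ is the random variable
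\[
L(f)=\|f-\tau\|^2,
\]
where $\|\cdot\|$ is the norm of $L^2(P_X)$. We write $Pg=\int g\,dP$ and $Z_I=(Z_j)_{j\in I}$.

The source sample is independent of the target sample, and we condition on it throughout. No relation between the two laws is required.

\subsection{Forests and offset estimators}\label{sec:forest}

Let $\Theta$ be a random seed, independent of the data, that determines a subsample $S\subset\{1,\dots,n\}$. We assume that the indicators $\one\{i\in S\}$ have nonpositive pairwise covariances and that, for some fixed $p<1$,
\begin{equation}\label{eq:sub}
\PP(I\subset S)\le p^{|I|}\qquad\text{for every }I.
\end{equation}
Subsampling at most $pn$ points without replacement, Bernoulli subsampling and the bootstrap all qualify, by negative association \cite{DR}. A \textit{tree} is any uniformly bounded measurable function $h(x;\Theta,Z_S)$. The \textit{forest} and its out-of-bag versions are
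\[
f(x)=\E_\Theta[h(x;\Theta,Z_S)],\qquad f^{-i}(x)=\E_\Theta[h(x;\Theta,Z_S)\mid i\notin S].
\]
Thus our forests have infinitely many trees. Nothing is assumed about depth, honesty or the splitting rule.

The causal offset method of \cite{JMR} fits models $\hat f^s_w$ on the source. It then fits offsets $\hat f^o_w$ to the target residuals $Y_i-\hat f^s_{W_i}(X_i)$, with one model per arm or with a single model. When the offsets are forests, each of the following is a sum of at most two forests:
\begin{itemize}
\item the plug-in estimator $\hat f^s_1-\hat f^s_0+\hat f^o_1-\hat f^o_0$;
\item a causal forest applied to the corrected source outcomes $Y^s+\hat f^o_{W^s}(X^s)$, with its splits grown on the source data;
\item the complete Algorithm 2 or 3 of \cite{JMR}, averaged over subsamples of the target.
\end{itemize}
A bounded source-only estimator is also a forest. So is the causal forest HTERF described in \cite{JMR}, when it is trained on subsamples of the target alone.

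\subsection{Cross-validation and stability}

Hold-out and $V$-fold selection satisfy oracle inequalities with remainder $(\log M)/n$. In general they compare estimators trained on part of the sample \cite{VDL,LM}. For leave-one-out selection, optimality is known for particular families such as linear smoothers \cite{Li}. General analyses use stability \cite{BE,KKV,BBJM}.

Breiman \cite{Br} reported that out-of-bag estimates are about as accurate as a test set of size $n$. Soloff, Barber and Willett \cite{SBW} proved that bagging makes any bounded learner stable on average, at scale $n^{-1/2}$. Cornec \cite{Co} and Du et al.\ \cite{DPRK} bound the error of validation schemes for general bagged learners, with remainders of order at least $n^{-1/2}$. Remark \ref{rem:parity} below shows that stability at this scale cannot give more.

Our proof uses the analysis of polynomials on the discrete cube. Truncated gradient ratios and random restrictions come from Kane \cite{Ka}; see also \cite{KKL,CSTVZ}. Those estimates are designed for small degree, whereas we need polynomial dependence on a degree of order $\log n$. Such dependence is known for Bernstein--Markov inequalities in $L^p$ \cite{EI}. It was recently obtained for the average sensitivity of polynomial threshold functions \cite{OAI}. We understand that commutators with a degree grading are central to the latter work, and claim no priority for that idea. The device of rotating functions on the cube inside a matrix algebra is taken from \cite{BLP}.

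\section{The interaction order approach}\label{sec:order}

\subsection{Presentation}

Fix $\kappa\ge1$. The letters $c,C$ denote positive constants that depend only on $\kappa$, unless stated otherwise. A \textit{leave-one-out family} is a collection of random functions $g^{-i}(z)$, $i\le n$, where $g^{-i}$ is computed without $Z_i$.

\begin{definition}\label{def:order}
The family has \emph{order} $k\ge1$ if $|g^{-i}|\le\kappa$ and, for each $i$, there is a real function
\[
\tilde g^{-i}(z)=\sum_{I\not\ni i,\ |I|\le k}g_{i,I}(z;Z_I)
\]
such that, for an independent $Z\sim P$,
\[
\PP\big(|g^{-i}(Z)-\tilde g^{-i}(Z)|>\kappa n^{-2}\big)\le\kappa n^{-2}.
\]
An estimator $f$ with leave-one-out versions $f^{-i}$ is \emph{$k$-regular} if $|f|\le\kappa$, the family $(f^{-i})$ has order $k$, and
\begin{equation}\label{eq:stab}
\E[s_f^2]\le k/n,\qquad\text{where } s_f^2=\frac1n\sum_i\|f^{-i}-f\|^2 .
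\end{equation}
\end{definition}

No bound or moment condition is imposed on the terms $g_{i,I}$. Throughout, we write
\[
\Lambda=k^4\log^2n .
\]

\begin{theorem}\label{th:self}
Let $(g^{-i})$ have order $k$, and put
\[
\Delta=\sum_i\big(g^{-i}(Z_i)-Pg^{-i}\big),\qquad V=\sum_iP(g^{-i})^2 .
\]
Then, for every $K\ge1$,
\begin{align}
\PP\big(|\Delta|>C(K\sqrt V+K^2)\big)&\le C\Lambda/K,\label{eq:self}\\
\PP\big(|\Delta|>Ck^3\sqrt{n\log n}\big)&\le C/n.\label{eq:global}
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:proof}. It matters that \eqref{eq:self} involves the realized value of $V$. A selection rule favours candidates whose loss happens to be small, and a bound in terms of $\E V$ says little about them.

\subsection{Using forests and Kernel Ridge Regression}

For bounded residuals $R_j=Y_j-\hat f^s_{W_j}(X_j)$, the KRR offset in arm $w$ minimizes
\[
\frac1n\sum_j\one\{W_j=w\}(R_j-h(X_j))^2+\lambda\|h\|_{\mathcal H}^2
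\]
over a separable reproducing kernel Hilbert space $\mathcal H$ whose kernel is bounded by $1$. Its leave-one-out version $h^{-i}$ drops the $i$th term.

\begin{proposition}\label{prop:examples}
The following hold for a suitable $\kappa$, with constants depending only on $p$ and on the assumed bounds.
\begin{enumerate}
\item Every forest is $C\log n$-regular.
\item Suppose that $\lambda\ge C_0(\log n)/n$, with $C_0$ a large absolute constant, and that $\PP(|h^{-i}(X)|>\kappa)\le n^{-2}$ for an independent $X$. Then the KRR offset, clipped to $[-\kappa,\kappa]$, is $C\log n$-regular.
\item Sums and products of two families of order $k$ have order $2k$. The reciprocal of a family of order $k$ that is bounded below by a positive constant has order $Ck\log n$. The same rules hold for regularity, up to constant factors.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:examples}. Part 3 covers ratios of forests, such as those used in \cite{ATW}, when the denominator is bounded below.

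\section{Causal adaptation}\label{sec:causal}

\subsection{Overview}

We replace the unobserved treatment effect by the usual doubly robust score, whose use as a validation target is standard \cite{LV,Ke}. Let $\hat\mu_w^{-i}$ and $\hat e^{-i}$ be intermediate models computed without $Z_i$. They may be source models, offset models or target-only models. Put
\[
\Gamma^{-i}(z)=\hat\mu_1^{-i}(x)-\hat\mu_0^{-i}(x)+\frac{w\,(y-\hat\mu_1^{-i}(x))}{\hat e^{-i}(x)}-\frac{(1-w)(y-\hat\mu_0^{-i}(x))}{1-\hat e^{-i}(x)} .
\]
At a new observation, its conditional mean given $X=x$ is $\tau(x)+b^{-i}(x)$, where
\[
b^{-i}=(\hat e^{-i}-e)\Big(\frac{\hat\mu_1^{-i}-\mu_1}{\hat e^{-i}}+\frac{\hat\mu_0^{-i}-\mu_0}{1-\hat e^{-i}}\Big).
\]
The error of the intermediate models enters through
\[
\beta^2=\frac1n\sum_i\|b^{-i}\|^2 .
\]
It vanishes when the propensity score is known.

\begin{algorithm}[H]
\caption{Leave-one-out selection of a CATE estimator}\label{alg}
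\begin{algorithmic}
\Require Candidates $f_1,\dots,f_M$, their leave-one-out versions, and scores $\Gamma^{-i}$.
\State Compute $Q(f_j)=\frac1n\sum_i\big(\Gamma^{-i}(Z_i)-f_j^{-i}(X_i)\big)^2$ for each $j$.
\Ensure Any candidate $\hat\tau$ with the smallest value of $Q$.
\end{algorithmic}
\end{algorithm}

\subsection{Generalization bound and oracle inequalities}

\begin{hyp}\label{hyp}
Each candidate is $k$-regular, the family $(\Gamma^{-i})$ has order $k$, and $|\tau|\le\kappa$.
\end{hyp}

Suppose that the candidates and outcome models are sums of boundedly many learners from parts 1 and 2 of Proposition \ref{prop:examples}, and that $\hat e$ stays away from $0$ and $1$. Assumption \ref{hyp} then holds with $k=C\log n$ if $\hat e$ is known or comes from the source. It holds with $k=C\log^2n$ if $\hat e$ is an out-of-bag forest on the target.

Let $Q_0=\frac1n\sum_i(\Gamma^{-i}(Z_i)-\tau(X_i))^2$. This quantity is unobserved, but it is the same for all candidates.

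\begin{theorem}\label{th:oracle}
Let Assumption \ref{hyp} hold, and let $0<\varepsilon\le1$ and $t\ge1$.
\begin{enumerate}
\item For each candidate $f$, with probability at least $1-C\Lambda/\sqrt t$,
\[
|Q(f)-Q_0-L(f)|\le C\Big(\sqrt{L(f)\,(\beta^2+t/n)}+\beta^2+t/n\Big).
\]
\item The output of Algorithm \ref{alg} satisfies
\[
\PP\Big(L(\hat\tau)>(1+\varepsilon)\min_jL(f_j)+\frac C\varepsilon\Big(\beta^2+\frac tn\Big)\Big)\le C\Lambda\,\frac{M}{\sqrt t}.
\]
\item If $M\le\sqrt n$, then
\[
\E L(\hat\tau)\le(1+\varepsilon)\,\E\min_jL(f_j)+\frac C\varepsilon\Big(\E\beta^2+k^6\log^3n\,\min\Big\{\frac M{n^{3/4}},\frac1{\sqrt n}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take as candidates the offset estimators over a geometric grid of leaf sizes and ridge penalties, together with the target-only causal forest. Then $M$ and $k$ are polylogarithmic in $n$. At any fixed confidence level, $\hat\tau$ matches the best candidate up to the factor $1+\varepsilon$ and a remainder of order $\beta^2+\mathrm{polylog}(n)/n$. In particular it matches the target-only forest, however misleading the source may be.
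\end{remark}

\begin{remark}\label{rem:parity}
Condition \eqref{eq:stab} alone does not suffice. Let the scores $\Gamma_i$ be independent random signs, with $\tau=0$. Compare the zero estimator with the learner that returns the constant $n^{-1/4}+2n^{-1/2}\prod_j\Gamma_j$, the product being over its training sample. Deleting an observation changes it by at most $4n^{-1/2}$. However,
\[
Q(f)-Q(0)=n^{-1/2}\Big(1-4\prod_{j\le n}\Gamma_j+o_{\PP}(1)\Big).
\]
This learner is therefore selected with probability tending to $1/2$, and its loss is of order $n^{-1/2}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Fix a candidate $f$ and consider the family
\[
g^{-i}(z)=(\Gamma^{-i}(z)-f^{-i}(x))^2-(\Gamma^{-i}(z)-\tau(x))^2 .
\]
It has order $2k$, with a larger $\kappa$. Moreover $|g^{-i}|\le C|f^{-i}-\tau|$ and
\[
Pg^{-i}=\|f^{-i}-\tau\|^2-2\langle f^{-i}-\tau,b^{-i}\rangle .
\]
Let $\bar L=\frac1n\sum_iL(f^{-i})$. The triangle and Cauchy--Schwarz inequalities give
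\begin{equation}\label{eq:basic}
V\le Cn\bar L,\qquad |\bar L^{1/2}-L(f)^{1/2}|\le s_f,\qquad |Q(f)-Q_0-\bar L|\le\frac{|\Delta|}n+2\beta\bar L^{1/2}.
\end{equation}
By \eqref{eq:stab}, $\PP(s_f^2>t/n)\le k/t$. Part 1 now follows from \eqref{eq:self} with $K=\sqrt t$.

Suppose that $|Q(f_j)-Q_0-L(f_j)|\le\frac\varepsilon4L(f_j)+r$ for every $j$. Then the definition of $\hat\tau$ gives
\begin{equation}\label{eq:select}
L(\hat\tau)\le(1+\varepsilon)\min_jL(f_j)+3r .
\end{equation}
Part 2 follows from part 1 and a union bound.

For part 3, let $\xi_j=(|\Delta_j|-c\varepsilon V_j)_+/n$, where $\Delta_j$ and $V_j$ correspond to $f_j$. If $c$ is small, \eqref{eq:basic} shows that \eqref{eq:select} holds with
\[
r=\max_j\xi_j+\frac C\varepsilon\Big(\beta^2+\sum_js_{f_j}^2\Big).
\]
Since $C(K\sqrt V+K^2)\le c\varepsilon V+C'K^2/\varepsilon$, inequality \eqref{eq:self} gives $\PP(\xi_j>x)\le C\Lambda(\varepsilon nx)^{-1/2}$ for all $x>0$. Also $\xi_j\le C$. By \eqref{eq:global}, $\PP(\xi_j>x_0)\le C/n$ for $x_0=Ck^3\sqrt{(\log n)/n}$. Hence
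\[
\E\max_j\xi_j\le\int_0^{x_0}\min\Big\{1,\frac{C\Lambda M}{\sqrt{\varepsilon nx}}\Big\}dx+\frac{CM}n
\le\min\Big\{x_0,\ C\Lambda M\sqrt{\frac{x_0}{\varepsilon n}}\Big\}+\frac{CM}n .
\]
Finally $\sum_j\E s_{f_j}^2\le Mk/n$, and $M/n\le\min\{Mn^{-3/4},n^{-1/2}\}$.
\end{proof}

\section{A one-dimensional example}\label{sec:example}

The tail $M/\sqrt t$ is much heavier than the exponential tail given by an independent test set. We show that ordinary offset forests attain it.

In both domains, let $X$ be uniform on $\{-1,0,1\}$ and let $W\sim\mathrm{Bern}(1/2)$ be independent of $X$. The source outcome is $Y^s=-2X$, and the source models $\hat f^s_w(x)=-2x$ are exact. The target outcome is $Y=-X$. Thus $\tau=0$, and the target residuals equal $X_i$. We use $\hat e=1/2$ and $\hat\mu_w=0$, so that $\beta=0$ and the scores are
\[
\Gamma_i=-2(2W_i-1)X_i .
\]

Each offset $\hat f^o_w$ is a forest of CART stumps, that is, least squares trees with one split. The stumps use Bernoulli$(1/2)$ subsamples. Ties are broken by a fair coin, and a stump returns $0$ if one of the three covariate values is missing from its arm.

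\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $n_*$ with the following property. In this model, for all $n\ge n_*$, $M\ge2$ and $1\le t\le\sqrt n$, there are $M$ forests, with trees bounded by an absolute constant, such that $\min_jL(f_j)=0$ and
\[
\PP\big(L(\hat\tau)\ge c\,t/n\big)\ge c\min\{1,M/\sqrt t\}.
\]
For $t=\sqrt n$ this gives
\[
\E L(\hat\tau)\ge c^2\min\{Mn^{-3/4},n^{-1/2}\}.
\]
When $M=2$ and $t=\sqrt n$, the two candidates are the source estimator $0$ and the plain offset estimator $\hat f^o_1-\hat f^o_0$.
\end{theorem}

\begin{proof}
Let $\lambda=t/\sqrt n$ and $h=c_0\sqrt{t/n}$, where $c_0\le1/4$ is a small constant chosen at the end. Let $J=\min\{M-1,\lfloor\lambda/(4h)\rfloor\}\ge1$. Define $v(\pm1)=1/4$ and $v(0)=-1/2$, so that $\|v\|^2=1/8$. The candidates are
\[
f_j=\lambda(\hat f^o_1-\hat f^o_0)-(j-1)hv\quad(j\le J),\qquad f_j=0\quad(J<j\le M).
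\]
All the $o(\cdot)$ terms below are uniform in $t$ and $M$.

\emph{The stumps.} Let $N_x$ count the subsampled points of arm $w$ with covariate $x$. The split that isolates $1$ has residual sum of squares $N_0N_{-1}/(N_0+N_{-1})$. The other split has $N_0N_1/(N_0+N_1)$. CART therefore isolates $1$ when $N_1>N_{-1}$, and isolates $-1$ when $N_1<N_{-1}$. The stump can be written as
\[
\tfrac34x+\chi_w v(x)+\varrho_w(x),
\]
where $\chi_w=\pm1$ is the sign of $N_1-N_{-1}$, with ties broken by the coin. The remainder $\varrho_w$ is bounded. Each $N_x$ is $\mathrm{Bin}(n,1/12)$, so $\|\varrho_w\|_\infty\le C\sqrt{(\log n)/n}$ except with probability $n^{-4}$.

Let $r$ be the forest with trees $\varrho=\varrho_1-\varrho_0$, using the same subsample in both arms. The sup norms of $r$ and of all the $r^{-i}$ are at most $2\E_\Theta\|\varrho\|_\infty$. Furthermore,
\[
\frac1n\sum_i\Gamma_ir^{-i}(X_i)=\frac2n\,\E_\Theta\sum_{i\notin S}\Gamma_i\varrho(X_i).
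\]
Given $(\Theta,Z_S)$, the summands on the right are independent and centered. The second moment of this expression is thus at most $C(\log n)/n^2$. Let $n_w=\#\{i:W_i=w,\ X_i\neq0\}$. By the inequalities of Markov and Hoeffding, outside an event of probability $o(n^{-1/4})$,
\begin{equation}\label{eq:rem}
\|r\|_\infty,\ \max_i\|r^{-i}\|_\infty\le C\sqrt{\tfrac{\log n}n},\qquad
\Big|\frac1n\sum_i\Gamma_ir^{-i}(X_i)\Big|\le n^{-2/3},\qquad n_0,n_1\ge\frac n4 .
\end{equation}

\emph{The votes.} Let $m_w=\#\{i:W_i=w,\ X_i=-1\}$. Given the data, $B_w=N_1-N_{-1}+m_w$ is $\mathrm{Bin}(n_w,1/2)$. Put
\[
\psi_w=\E_\Theta\chi_w=\PP_\Theta(B_w>m_w)-\PP_\Theta(B_w<m_w),\qquad \pi_w=\PP_\Theta(B_w=m_w).
\]
Conditioning on whether $i\in S$ gives $\psi_w^{-i}=\psi_w-\one\{W_i=w\}X_i\pi_w$. With $a_j=\lambda(\psi_1-\psi_0)-(j-1)h$, we obtain for $j\le J$
\begin{equation}\label{eq:fj}
f_j=a_jv+\lambda r,\qquad f_j^{-i}(X_i)=a_jv(X_i)+\tfrac\lambda8\pi_{W_i}\Gamma_i+\lambda r^{-i}(X_i).
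\end{equation}
The middle term of $f_j^{-i}(X_i)$ is aligned with the score, and makes the criterion optimistic.

Given $(n_0,n_1)$, the $m_w$ are independent $\mathrm{Bin}(n_w,1/2)$ variables. As $m_w$ varies, the intervals $[\psi_w-\pi_w,\psi_w+\pi_w]$ tile $[-1,1]$, and each occurs with probability half its length. Draw $\omega_w$ uniformly in the interval that occurs. Then $\omega_0,\omega_1$ are independent and uniform on $[-1,1]$. Under \eqref{eq:rem}, $|\psi_w-\omega_w|\le\pi_w\le C/\sqrt n$.

\emph{The bad event.} Consider the event
\[
|\omega_0|\le\tfrac14,\qquad \lambda(\omega_1-\omega_0)\in\bigcup_{j\le J}\big[(j-\tfrac23)h,\ (j-\tfrac13)h\big].
\]
Its probability is $Jh/(24\lambda)\ge c\,c_0\min\{1,M/\sqrt t\}$. Since $t\le\sqrt n$, intersecting it with \eqref{eq:rem} removes at most half of this probability for large $n$. We work on the intersection.

There $|\omega_w|\le1/2$, so $|\psi_w|\le0.6$. Chebyshev's inequality for $B_w$ forces $|m_w-n_w/2|\le2\sqrt{n_w}$. Stirling's formula then gives $\pi_w\ge c_1/\sqrt n$ with $c_1$ absolute. It also follows that $|\frac1n\sum_i\Gamma_iv(X_i)|\le4/\sqrt n$.

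Note that $\lambda\sqrt{(\log n)/n}=o(h)$. Hence $|a_j|\ge h/4$ and $L(f_j)\ge h^2/200$ for all $j\le J$. For some $j\le J$ we have $|a_j|\le h$, and then $|f_j^{-i}(X_i)|\le h$ for all $i$. For this $j$, \eqref{eq:fj} gives
\begin{align*}
Q(f_j)-Q(0)&=\frac1n\sum_if_j^{-i}(X_i)^2-\frac2n\sum_i\Gamma_if_j^{-i}(X_i)\\
&\le h^2+\frac{8h}{\sqrt n}-\frac\lambda n(n_0\pi_0+n_1\pi_1)+2\lambda n^{-2/3}\\
&\le\frac tn\Big(c_0^2+8c_0-\frac{c_1}2+o(1)\Big).
\end{align*}
This is negative when $c_0$ is small and $n$ is large. The zero estimator is then rejected, and $L(\hat\tau)\ge c_0^2t/(200n)$.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorems \ref{th:oracle} and \ref{th:lower} describe the worst-case regret of leave-one-out selection among learners of polylogarithmic order. With a known propensity score, fixed $\varepsilon$ and $2\le M\le n^{1/4}$, it is $M^2/n$ at a fixed high confidence level and $Mn^{-3/4}$ in expectation, up to logarithms. The upper bounds also apply to ordinary regression, by taking $\Gamma=Y$ and letting $\tau$ be the regression function.

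There are three limitations. The logarithmic powers are large and have not been optimized. The Monte Carlo error of a finite forest is not included. Finally, when the last forest in \cite{JMR} chooses its splits from outcomes corrected with the \emph{entire} target sample, we do not know that the resulting estimator has low order. Our results cover its offset step and the variants listed in Section \ref{sec:forest}.

\appendix

\section{Proof of the self-normalized inequality}\label{app:proof}

Symmetrization reduces Theorem \ref{th:self} to statements about polynomials on the cube $\{-1,1\}^n$, which we prove first. The constants in the lemmas are absolute.

\subsection{Notation}

Let $\sigma$ be uniform on the cube, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. Polynomials take values in a finite-dimensional Euclidean space $\mathcal V$ with norm $|\cdot|$. Let $\ell^2$ be the space of complex functions on the cube. We identify a function $G$ with the multiplication operator $\ell^2\to\ell^2\otimes\mathcal V$, whose singular values are the numbers $|G(\sigma)|$.

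Let $E_a$ be the orthogonal projection onto the span of the multilinear monomials of degree $a$. It acts on the cube variable of any tensor product. Write $E_I=\sum_{a\in I}E_a$. If $G$ has degree at most $k$, then
\begin{equation}\label{eq:band}
E_aGE_b=0\qquad\text{whenever }|a-b|>k.
\end{equation}
Put $U_\theta=\sum_ae^{\mathrm ia\theta}E_a$ and, for an operator $A$, put $A_\theta=U_\theta AU_\theta^*$. The matrix $U_\theta$ is the $n$th tensor power of a $2\times2$ matrix with entries $(1\pm e^{\mathrm i\theta})/2$. Hence $|U_\theta(\sigma,\sigma')|^2$ is the Markov kernel that flips each coordinate independently with probability $\sin^2(\theta/2)$.

For an operator with singular values $s_l(A)$, define
\[
\nu_r(A)=\sum_l\min\{r^2,s_l(A)^2\}=\min_{A'}\big\{r^2\operatorname{rank}A'+\|A-A'\|_\HS^2\big\},\qquad\nu=\nu_1 .
\]
The second expression follows from the Eckart--Young theorem. For a function $G$ we have $\nu(G)=2^n\,\E\min\{1,|G|^2\}$. The quantity $\nu_r$ is additive over orthogonal direct sums, and does not increase under multiplication by contractions. By Mirsky's inequality, $\sqrt{\nu_r}$ is $1$-Lipschitz for the Hilbert--Schmidt norm. The second expression also gives
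\begin{equation}\label{eq:comb}
\nu_r\Big(\sum_{l=1}^mc_lA_{\theta_l}\Big)\le\max\Big\{mr^2,\Big(\sum_l|c_l|\Big)^2\Big\}\,\nu(A).
\end{equation}

For $y\in\mathcal V$, let $\Pi(y)$ be the orthogonal projection of $\mathbb R\oplus\mathcal V$ onto the line through $(1,y)$.

\subsection{A truncated Bernstein inequality}

\begin{lemma}\label{lem:noise}
Let $G$ have degree at most $k\ge1$. Obtain $\sigma'$ from $\sigma$ by flipping each coordinate independently with probability $q\le1/2$. Then
\[
\E\|\Pi(G(\sigma))-\Pi(G(\sigma'))\|_\HS^2\le24\pi k\sqrt q\ \E\min\{1,|G|^2\}.
\]
\end{lemma}

\begin{proof}
For $A:\ell^2\to\ell^2\otimes\mathcal V$, let $\Pi_A$ be the orthogonal projection onto the graph of $A$. This graph is the range of the isometry $J_A=\binom1A(1+A^*A)^{-1/2}$. For a second operator $A'$,
\[
(1-\Pi_{A'})J_A=(1-\Pi_{A'})\binom0{A-A'}(1+A^*A)^{-1/2}.
\]
The $l$th singular value of this operator is therefore at most $\min\{1,s_l(A-A')\}$. The two graphs have the same dimension, so
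\begin{equation}\label{eq:graph}
\|\Pi_A-\Pi_{A'}\|_\HS^2=2\|(1-\Pi_{A'})J_A\|_\HS^2\le2\nu(A-A').
\end{equation}

Take $A=G$ and $A'=E_{\le j}GE_{\le j}+E_{>j}GE_{>j}$. Then $\Pi_{A'}$ commutes with $E_{\le j}$, and \eqref{eq:graph} gives
\begin{equation}\label{eq:corner}
\|[E_{\le j},\Pi_G]\|_\HS^2\le2\nu(E_{>j}GE_{\le j})+2\nu(E_{\le j}GE_{>j}).
\end{equation}
By \eqref{eq:band}, $E_{>j}GE_{\le j}=E_{(j,j+k]}GE_{(j-k,j]}$. Let $j$ run over one residue class modulo $3k$. These blocks then have orthogonal domains and orthogonal ranges. By \eqref{eq:band} again, their sum is
\[
\Big(\sum_jE_{(j,j+k]}\Big)\,G\,\Big(\sum_jE_{(j-k,j]}\Big).
\]
Their values of $\nu$ thus add up to at most $\nu(G)$. The other term of \eqref{eq:corner} is treated in the same way. Summing over all $j$, we get
\[
\sum_{a,b}|a-b|\,\|E_a\Pi_GE_b\|_\HS^2=\sum_j\|[E_{\le j},\Pi_G]\|_\HS^2\le12k\,\nu(G).
\]
For $\theta\ge0$ we have $|e^{\mathrm ia\theta}-e^{\mathrm ib\theta}|^2\le2\theta|a-b|$, whence $\|[U_\theta,\Pi_G]\|_\HS^2\le24k\theta\,\nu(G)$.

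On the other hand, $\Pi_G$ is block diagonal with blocks $\Pi(G(\sigma))$. Hence
\[
\|[U_\theta,\Pi_G]\|_\HS^2=\sum_{\sigma,\sigma'}|U_\theta(\sigma,\sigma')|^2\,\|\Pi(G(\sigma))-\Pi(G(\sigma'))\|_\HS^2 .
\]
Choose $\theta=2\arcsin\sqrt q\le\pi\sqrt q$ and divide by $2^n$.
\end{proof}

Write $D_i\Phi(\sigma)=\Phi(\sigma)-\Phi(\sigma^i)$ and $\nabla\Phi=(D_i\Phi)_{i\le n}$.

\begin{lemma}[Truncated Bernstein inequality]\label{lem:bern}
If $\Phi$ has degree at most $k\ge1$, then
\[
\E\min\{1,|\nabla\Phi|^2\}\le Ck^3\,\E\min\{1,|\Phi|^2\}.
\]
\end{lemma}

\begin{proof}
Let $u_i=|D_i\Phi|/\sqrt{1+|\nabla\Phi|^2}$, $u=(u_i)_i$ and $\alpha=\E|u|^2$. The left side of the lemma is at most $2\alpha$. We bound $\alpha$ by estimating, from below and from above, the singular values of a matrix supported on the edges of the cube.

\emph{Smoothing.} Let $y,y'$ be the unit vectors in the directions of $(1,\nabla\Phi(\sigma))$ and $(1,\nabla\Phi(\sigma'))$. The $u_i$ are norms of blocks of these vectors, so
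\[
|u(\sigma)-u(\sigma')|^2\le2-2|\langle y,y'\rangle|\le2-2\langle y,y'\rangle^2=\|\Pi(\nabla\Phi(\sigma))-\Pi(\nabla\Phi(\sigma'))\|_\HS^2 .
\]
Apply Lemma \ref{lem:noise} to $\nabla\Phi$ with $q=c/k^2$, and put $\bar u(\sigma)=\E[u(\sigma')\mid\sigma]$. For $c$ small enough,
\begin{equation}\label{eq:smooth}
\E|u-\bar u|^2\le\alpha/64 .
\end{equation}
The transition probabilities from two adjacent vertices differ by a factor of at most $1/q$. Therefore, for every vertex $z$,
\begin{equation}\label{eq:row}
\sum_i\bar u_i(z^i)^2\le\sum_i\E[u_i(\sigma')^2\mid\sigma=z^i]\le\frac1q\,\E[|u(\sigma')|^2\mid\sigma=z]\le\frac1q .
\end{equation}

\emph{Lower bound.} Let $B:\ell^2\to\ell^2\otimes\mathcal V$ have entries
\[
B(\sigma^i,\sigma)=D_i\Phi(\sigma)\big/\sqrt{1+|\nabla\Phi(\sigma)|^2},
\]
and zero elsewhere. Then $\|B\|_\HS^2=2^n\alpha$. Let $B'$ keep only the entries with $u_i(\sigma)\le2\bar u_i(\sigma)$. A deleted entry has $u_i\le2(u_i-\bar u_i)$, so \eqref{eq:smooth} gives
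\[
\|B-B'\|_\HS^2\le\tfrac1{16}2^n\alpha,\qquad\|B'\|_\HS^2\ge\tfrac{15}{16}2^n\alpha .
\]
The squared entries of $B'$ sum to at most $1$ in each column. By \eqref{eq:row}, they sum to at most $4/q$ in each row. Two distinct vertices have at most two common neighbours. Separating the diagonal and off-diagonal entries of $B'^*B'$, we obtain
\[
\sum_ls_l(B')^4\le\|B'\|_\HS^2+2\sum_z\Big(\sum_\sigma|B'(z,\sigma)|^2\Big)^2\le\frac9q\|B'\|_\HS^2 .
\]
Set $r^2=9/q$. Since $\min\{r^2,s^2\}\ge s^2-s^4/(4r^2)$, we have $\nu_r(B')\ge\frac34\|B'\|_\HS^2$. Consequently
\begin{equation}\label{eq:low}
\sqrt{\nu_r(B)}\ge\Big(\sqrt{45/64}-\tfrac14\Big)\sqrt{2^n\alpha}\ge\tfrac12\sqrt{2^n\alpha}.
\end{equation}

\emph{Upper bound.} The adjacency matrix of the cube is $\mathsf A=\sum_a(n-2a)E_a$, and
\[
B=[\mathsf A,\Phi]\,(1+|\nabla\Phi|^2)^{-1/2},\qquad[\mathsf A,\Phi]=2\mathrm i\,\frac{d}{d\theta}\Phi_\theta\Big|_{\theta=0}.
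\]
By \eqref{eq:band}, $\theta\mapsto\Phi_\theta$ is a trigonometric polynomial of degree at most $k$. The interpolation formula of M.~Riesz \cite[Ch.~X]{Zy} expresses the derivative at $0$ of any such polynomial as a fixed linear combination of $2k$ of its values. The moduli of the coefficients sum to $k$. So \eqref{eq:comb} yields
\[
\nu_r(B)\le\nu_r([\mathsf A,\Phi])\le\max\{2kr^2,4k^2\}\,\nu(\Phi)\le Ck^3\nu(\Phi).
\]
Together with \eqref{eq:low}, this proves the lemma.
\end{proof}

\subsection{Leave-one-out sums on the cube}

\begin{lemma}\label{lem:cauchy}
Let $G_1,\dots,G_n$ be real polynomials of degree at most $k\ge1$, where $G_i$ does not depend on $\sigma_i$. Put $G=(G_i)_i$ and $T=\sum_i\sigma_iG_i$. For every $K\ge1$,
\[
\PP\Big(|T|\ge K\sqrt{1+|G|^2}\Big)\le\frac{Ck^4}K\Big(\log^2n+\sqrt n\ \PP(|G|>n)\Big).
\]
\end{lemma}

\begin{proof}
As $|T|\le\sqrt n|G|$, we may assume $K\le\sqrt n$. The vector polynomial $F=(K,KG,T)$ has degree at most $2k$. It satisfies $|F|\ge1$ everywhere, and $|F|^2\le3n^3$ where $|G|\le n$. Define
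\[
d_i(\sigma)=\frac{|F(\sigma)-F(\sigma^i)|}{|F(\sigma)|+|F(\sigma^i)|}\le1,\qquad D=\sum_id_i^2\le n .
\]

\emph{Summation by parts.} Let $\varphi=T/|F|^2$, the last coordinate of $F/|F|^2$. For nonzero vectors we have $\big|y/|y|^2-y'/|y'|^2\big|=|y-y'|/(|y||y'|)$. Hence
\[
|D_i\varphi(\sigma)|\le d_i(\sigma)\Big(\frac1{|F(\sigma)|}+\frac1{|F(\sigma^i)|}\Big).
\]
Both $G_i$ and $d_i$ are unchanged by flipping $\sigma_i$. Using $|G|\le|F|/K$, we get
\[
\E[\varphi T]=\frac12\sum_i\E[\sigma_iG_i\,D_i\varphi]\le\sum_i\E\frac{|G_i|\,d_i}{|F|}\le\frac{\E\sqrt D}K .
\]
Now $\varphi T\ge0$, and $\varphi T\ge1/2$ on the event in the statement. Its probability is thus at most $2\E\sqrt D/K$.

\emph{Random restrictions.} Let $H$ contain each index independently with probability $q\in(0,1]$, and put $D_H=\sum_{i\in H}d_i^2$. Since $\min\{1,D_H\}\ge1-\prod_{i\in H}(1-d_i^2)$,
\begin{equation}\label{eq:restr}
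\E_H\min\{1,D_H\}\ge1-e^{-qD}\ge\tfrac12\min\{1,qD\}.
\end{equation}
Let $\sigma'$ agree with $\sigma$ outside $H$ and have fresh random signs on $H$. Given $(H,\sigma')$, the vector $\sigma_H$ is uniform, and
\[
\Phi(\sigma_H)=(F(\sigma)-F(\sigma'))/|F(\sigma')|
\]
is a polynomial in $\sigma_H$ of degree at most $2k$. Where $|\Phi|\le1/2$, we have $|F(\sigma)|\ge|F(\sigma')|/2$ and so $D_H\le4|\nabla\Phi|^2$. It follows that
\[
\min\{1,D_H\}\le4\min\{1,|\Phi|^2\}+4\min\{1,|\nabla\Phi|^2\}.
\]
By \eqref{eq:restr} and Lemma \ref{lem:bern}, $\E\min\{1,qD\}\le Ck^3\,\E\min\{1,|\Phi|^2\}$.

\emph{Summing over scales.} For $|y'|\le2$,
\[
\|\Pi(y)-\Pi(y')\|_\HS^2\ge\frac{2|y-y'|^2}{(1+|y|^2)(1+|y'|^2)}\ge c\min\{1,|y-y'|^2\}.
\]
If $|G(\sigma')|\le n$, then $2^j\le|F(\sigma')|<2^{j+1}$ for some integer $0\le j\le C\log n$. For that $j$,
\[
\min\{1,|\Phi|^2\}\le C\|\Pi(2^{-j}F(\sigma))-\Pi(2^{-j}F(\sigma'))\|_\HS^2 .
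\]
Sum over $j$ and apply Lemma \ref{lem:noise} with flip probability $q/2$. This gives
\[
\E\min\{1,qD\}\le Ck^4\big(\sqrt q\log n+\PP(|G|>n)\big).
\]
Finally, $\sqrt D\le1+\sqrt2\sum_qq^{-1/2}\min\{1,qD\}$, where $q$ runs over $2^{-l}$ for $0\le l\le\lceil\log_2n\rceil$. Taking expectations completes the proof.
\end{proof}

For $\rho\in[0,1]$, let $N_\rho$ be the noise operator, which averages a function over independent resampling of each coordinate with probability $1-\rho$. Let $\rho_0,\dots,\rho_k$ be the Chebyshev nodes of the first kind in $(0,1)$. Let $a_l$ be their Lagrange weights for evaluation at $1$. We use the classical bounds $1-\rho_l\ge c/k^2$ and $\sum_l|a_l|\le Ck$.

\begin{lemma}\label{lem:extra}
If $h$ is a real function on the cube with $|h|\le1$, and $\tilde h$ has degree at most $k$, then
\[
\E\Big(h-\sum_la_lN_{\rho_l}h\Big)^2\le Ck^3\,\E\min\{1,(h-\tilde h)^2\}.
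\]
\end{lemma}

\begin{proof}
Let $\theta_l=\arccos\rho_l$ and $\mathcal R(A)=A-\frac12\sum_la_l(A_{\theta_l}+A_{-\theta_l})$. By \eqref{eq:band}, $\tilde h_\theta+\tilde h_{-\theta}$ is a polynomial of degree at most $k$ in $\cos\theta$. Hence $\mathcal R(\tilde h)=0$. The operator norm of $\mathcal R(h)$ is at most $r=1+\sum_l|a_l|$. By \eqref{eq:comb},
\[
\|\mathcal R(h)\|_\HS^2=\nu_r(\mathcal R(h-\tilde h))\le Ck^3\nu(h-\tilde h).
\]
The diagonal of $h_\theta$ is $N_{\cos\theta}h$, so the diagonal of $\mathcal R(h)$ is $h-\sum_la_lN_{\rho_l}h$. Its squared entries sum to at most $\|\mathcal R(h)\|_\HS^2$.
\end{proof}

\subsection{Symmetrization}

\begin{proof}[Proof of Theorem \ref{th:self}]
Since $|\Delta|\le2\kappa n$, we may assume that $n$ is large, $k\le n$ and $K\le\sqrt n$. Draw independent $\zeta_i^+,\zeta_i^-\sim P$ and independent signs $\sigma_i$. Put $Z_i=\zeta_i^{\sigma_i}$ and $Z_i'=\zeta_i^{-\sigma_i}$. These are two independent samples from $P$. Define
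\[
G_i=g^{-i}(\zeta_i^+)-g^{-i}(\zeta_i^-),\qquad T=\sum_i\sigma_iG_i,\qquad\Delta'=\sum_i\big(g^{-i}(Z_i')-Pg^{-i}\big),
\]
so that $\Delta=T+\Delta'$. Define $\tilde G_i$ in the same way from $\tilde g^{-i}$. Given $\zeta$, neither $G_i$ nor $\tilde G_i$ depends on $\sigma_i$, and $\tilde G_i$ has degree at most $k$. Definition \ref{def:order} gives
\begin{equation}\label{eq:close}
\PP\big(|G_i-\tilde G_i|>2\kappa n^{-2}\big)\le2\kappa n^{-2}.
\end{equation}

\emph{Proof of \eqref{eq:self}.} By \eqref{eq:close}, with probability at least $1-C/n$ we have $\max_i|G_i-\tilde G_i|\le2\kappa n^{-2}$, and hence $|\tilde G|\le n$. Apply Lemma \ref{lem:cauchy} to $\tilde G$ conditionally on $\zeta$, and integrate. With probability at least $1-C\Lambda/K$,
\begin{equation}\label{eq:sym}
|T|\le CK(1+|G|)\le C'K\big(1+\sqrt{V_1+V_2}\big),
\end{equation}
where $V_1=\sum_ig^{-i}(Z_i)^2$ and $V_2=\sum_ig^{-i}(Z_i')^2$.

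The family $(g^{-i})^2$ has order $2k$, with a larger $\kappa$. Applying \eqref{eq:sym} to it, and using $g^4\le\kappa^2g^2$, gives $|V_1-V_2|\le CK(1+\sqrt{V_1+V_2})$ with probability at least $1-C\Lambda/K$. This inequality implies $V_1+V_2\le4V_2+CK^2$.

Given the sample $(Z_i)$, the variable $V_2$ has mean $V$ and variance at most $\kappa^2V$, while $\Delta'$ has mean $0$ and variance at most $V$. By Chebyshev's inequality, $V_2\le V+\kappa K\sqrt V$ and $|\Delta'|\le K\sqrt V$ with probability at least $1-2/K^2$. Combining these bounds proves \eqref{eq:self}.

\emph{Proof of \eqref{eq:global}.} Apply Lemma \ref{lem:extra} to each $G_i/(2\kappa)$ conditionally on $\zeta$, and use \eqref{eq:close}. We get
\[
T=\sum_la_l\sum_i\sigma_iN_{\rho_l}G_i+T_0,\qquad\E T_0^2\le n^2\cdot Ck^3n^{-2}=Ck^3 .
\]
Fix $\rho<1$. Let $H$ contain each index with probability $1-\rho$, and let $\sigma'$ be $\sigma$ resampled on $H$. Since $G_i$ ignores coordinate $i$,
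\[
(1-\rho)\sum_i\sigma_iN_\rho G_i(\sigma)=\E\Big[\sum_{i\in H}\sigma_iG_i(\sigma')\ \Big|\ \sigma,\zeta\Big].
\]
Given $(H,\sigma',\zeta)$, the sum on the right is a Rademacher sum with coefficients bounded by $2\kappa$. By the inequalities of Hoeffding and Jensen, the left side is sub-Gaussian with variance factor $4\kappa^2n$. Now use $\sum_l|a_l|/(1-\rho_l)\le Ck^3$ and a union bound over $l$. Chebyshev's inequality for $T_0$ and Hoeffding's inequality for $\Delta'$ complete the proof.
\end{proof}

\section{Order of forests and Kernel Ridge Regression}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
\emph{1.} Fix $x$ and $\Theta$, and let $h=\sum_Ih_{\Theta,I}$ be the Hoeffding decomposition of the tree. Its components vanish unless $I\subset S$. The components of $f^{-i}(x)$ are $f_I=\E_\Theta[\one\{I\subset S\}h_{\Theta,I}\mid i\notin S]$. By the Cauchy--Schwarz inequality and \eqref{eq:sub},
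\[
\sum_{|I|>k}\E f_I^2\le\frac{p^k}{1-p}\sum_I\E[h_{\Theta,I}^2\mid i\notin S]\le Cp^k .
\]
This is at most $n^{-6}$ for $k=C\log n$, and Chebyshev's inequality gives the order.

For \eqref{eq:stab} we follow \cite{SBW}. We have
\[
f^{-i}(x)-f(x)=-\mathrm{Cov}_\Theta(h,\one\{i\in S\})/\PP(i\notin S).
\]
Let $\Omega$ be the covariance matrix of the indicators. Its off-diagonal entries are nonpositive. If $\bar y$ is the vector of absolute values of $y$, then
\[
y^\top\Omega y\le y^\top\Omega y+\bar y^\top\Omega\bar y\le2\sum_i\Omega_{ii}y_i^2\le|y|^2/2.
\]
By duality, $\sum_i\mathrm{Cov}_\Theta(h,\one\{i\in S\})^2\le\mathrm{Var}_\Theta(h)/2$. Hence $s_f^2\le C/n$.

\emph{2.} Let $\phi_j\in\mathcal H$ be the kernel feature of $X_j$, multiplied by $\one\{W_j=w\}$. Put
\[
\Sigma=\E[\phi_1\otimes\phi_1],\qquad\eta_j=(\Sigma+\lambda)^{-1/2}\phi_j,\qquad\Xi=\frac1n\sum_j\eta_j\otimes\eta_j-\E[\eta_1\otimes\eta_1].
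\]
Then $\|\eta_j\|_{\mathcal H}^2\le1/\lambda$, and $\E[\eta_1\otimes\eta_1]$ has operator norm at most $1$ and trace at most $1/\lambda$. Under these bounds, the operator Bernstein inequality with intrinsic dimension \cite{Mi} gives
\[
\PP(\|\Xi\|_{\mathrm{op}}>1/4)\le C(1+1/\lambda)e^{-cn\lambda}\le n^{-2}.
\]
Outside this event, $\Xi_i=\Xi-\eta_i\otimes\eta_i/n$ has norm at most $1/2$. It does not involve $Z_i$, and
\[
h^{-i}=(\Sigma+\lambda)^{-1/2}\sum_{m\ge0}(-\Xi_i)^m\,\frac1n\sum_{j\ne i}R_j\eta_j .
\]
The $m$th term is a sum of functions of at most $m+1$ observations, and its sup norm is at most $C2^{-m}/\lambda$. Truncating at $m=C\log n$ gives the order, since clipping is active with probability at most $n^{-2}$. Next,
\[
h-h^{-i}=\tfrac1n\big(R_i-h^{-i}(X_i)\big)(\Sigma+\lambda)^{-1/2}(1+\Xi)^{-1}\eta_i .
\]
Overlap gives $\|g\|^2\le C\|\Sigma^{1/2}g\|^2_{\mathcal H}$ for $g\in\mathcal H$. Thus $\|h-h^{-i}\|^2\le C/(n^2\lambda)\le C/n$ with probability at least $1-2n^{-2}$. Clipping is a bounded contraction, so \eqref{eq:stab} follows.

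\emph{3.} For sums and products, add or multiply the approximants. If $c\le g\le\kappa$, truncate the series $1/y=\kappa^{-1}\sum_{m\ge0}(1-y/\kappa)^m$ after $C\log n$ terms. The resulting polynomial is within $n^{-2}$ of $1/y$ on $[c,\kappa]$, and it is $C$-Lipschitz on $[c/2,3\kappa/2]$. Composing it with the approximant of $g$ gives order $Ck\log n$. All these operations are Lipschitz on the relevant ranges, so they preserve \eqref{eq:stab} up to a constant.
\end{proof}

\end{document}
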